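# Optimal Confidence Bounds for Password Guessing Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The guessing curve $\lambda_G$ gives the probability that an attacker who knows the password distribution cracks a random account within $G$ guesses. A defender who sees only $N$ samples would like close upper and lower confidence bounds on this curve. Recent work guarantees a small additive gap when $G=o(N/\log N)$. We determine, up to universal constants, how many samples close bounds require. Deciding between $\lambda_G\le u$ and $\lambda_G\ge(1+\alpha)u$ with error probability $\delta$ takes

$$\Theta\left(\frac1{\alpha^2u}\left[\frac{G\ln^2(e/u)}{\ln(e/u)+\ln_+\big(G/\ln(1/\delta)\big)}+\ln\frac1\delta\right]\right)$$

samples, for all $G\ge1$, $u\le1/2$, $\alpha\le10^{-3}$ and $\delta\le1/10$. One pair of confidence bounds attains this for all $G$, $u$ and $\alpha$ simultaneously, with no assumption on the distribution or its support.

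## 1 Introduction

Lockout thresholds, blocklists and hashing costs are all chosen to limit what a guessing attacker can achieve. How many accounts fall to $G$ guesses? How much data does a defender need before the answer can be trusted? Blocki and Liu [4] studied the first question for an attacker who knows the password distribution. They derived confidence bounds on that attacker's success probability $\lambda_G$ from $N$ iid samples.

The paper *Tighter Analysis of Password Guessing Curves with Applications to PINs* [1] took up the second question. Its main theoretical result (Theorem 6) shows that, with high probability, the empirical guessing curve $\hat\lambda_G$ satisfies

$$\hat\lambda_G\le(1+\alpha)\lambda_G+O\left(\frac{G\log N}{\alpha^2N}\right).\tag{1}$$

Thus upper and lower bounds are close when $G=o(N/\log N)$.

Results from distribution learning extend this range if one asks only for a vanishing *additive* gap (see Section 1.2). However, $\lambda_G$ is often small, and the defender then needs a gap that is small *relative* to $\lambda_G$. To our knowledge, the cost of such a guarantee was open except at the extremes where $G=1$ or $\lambda_G$ is a constant.

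### 1.1 Our Contributions

Throughout, $0<\delta\le1/10$ and $\ln_+x=\max\{0,\ln x\}$. For a budget $G$ and a level $u\in(0,1]$ we write

$$\Lambda=\ln\frac1\delta,\qquad \ell=\ell(u)=\ln\frac eu,\qquad \gamma=\ln_+\frac G\Lambda,\qquad K_G(u)=\frac{G\ell^2}{\ell+\gamma}+\Lambda .$$

First, we construct bounds $LB_G\le\lambda_G\le UB_G$ that hold for all $G$ at once with probability $1-\delta$ (Theorem 2). They use only the list of frequencies.

Second, we prove that $UB_G-LB_G\le\alpha u$ whenever $\lambda_G\le u$ and $N\ge10^6K_G(u)/(\alpha^2u)$ (Theorem 3). In the form of (1), with failure probability $N^{-2}$, this gives (Corollary 4)

$$UB_G-LB_G\le\alpha\lambda_G+O\left(\frac{G\,\ln^2\big(e+\frac{N\ln N}{G}\big)}{\alpha N\ln N}\right).\tag{2}$$

The additive term gains a factor $1/\alpha$ over (1) at every budget, and a further factor of up to $\log^2N$ at large budgets.

Third, we prove that every method needs $\Omega(K_G(u)/(\alpha^2u))$ samples (Theorem 5). The joint dependence on the budget, the level, the accuracy and the confidence is therefore optimal. In particular, the squared logarithm in $K_G$ is necessary.

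### 1.2 Related Work

**Bounding Guessing Curves.** The bounds of [1, 4] use concentration inequalities, binomial tails and linear programming. The Vapnik–Chervonenkis inequality for sets of size $G$ already shows that $\hat\lambda_G$ has additive error $O(\sqrt{G/N})$. The empirical curve cannot go beyond $G=o(N)$, because $\hat\lambda_G\ge\min\{1,G/N\}$ for every dataset.

**Learning Unlabeled Distributions.** The closest result for large budgets is due to Valiant and Valiant [16, Theorem 2 and Fact 1]. For any support and any $w\in[1,\log N]$, they recover the sorted probabilities, truncated below at $w/(N\log N)$, with error $O(w^{-1/2})$. This yields an estimate of $\lambda_G$ with additive error
$$O\big((G/(N\log N))^{1/3}+(\log N)^{-1/2}\big).$$
So the range $G=o(N\log N)$ for vanishing additive error follows from their work, and the barrier at $N\log N$ goes back to [15].

For support size $S$, Han, Jiao and Weissman [7] learn the sorted distribution with $\ell_1$ error $O(\sqrt{S/(N\ln N)}+N^{\epsilon}\min\{\sqrt{S/N},N^{-1/3}\})$. The same authors [9] obtain the rate $\sqrt{S/(N\ln N)}$ for the distance to a known distribution when $\ln N=O(\ln S)$. None of these guarantees improves when $\lambda_G$ is small.

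**A Single Guess.** For $G=1$ the problem is min-entropy estimation. Adibi and Krysta [2] show that $O(\ln(1/(u\delta))/(\alpha^2u))$ samples suffice when $\lambda_1\ge u$. They match this at constant accuracy and confidence. Our formula reduces to theirs at $G=1$.

**Techniques.** We use several known ideas.

- The variational formula for a sum of largest entries is standard [13].
- Removing Gaussian noise with a band-limited kernel is classical [14], as is the Poisson mixture representation of the noncentral chi-square law.
- Confidence intervals derived from one uniform band for the observed counts appear in [8, 12]. The latter also controls their length through the total variation of a score.
- Lower bounds from the duality between polynomial approximation and moment matching are developed in [6, 11, 17]. Lower bounds from hidden coordinates appear in [2, 3].

The main new steps are a smoothing scheme whose error scales with $\lambda_G$ (Lemma 2 and Theorem 3) and an asymmetrically weighted approximation bound that matches it (Lemma 4).

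## 2 Background and Notation

Let $\mathcal P$ be a distribution on a countable set, with probabilities $p_1\ge p_2\ge\cdots$, padded with zeros if necessary. The dataset $D\leftarrow\mathcal P^N$ consists of $N$ iid samples, and $f_i$ counts the occurrences of the $i$th most probable password. Let $F_G$ be the sum of the $G$ largest counts, and let $\hat\lambda_G=F_G/N$. We write $z_+=\max\{z,0\}$.

**Attack Model.** As in [1, 4], the attacker guesses in order of decreasing probability and succeeds with probability $\lambda_G=\sum_{i\le G}p_i$. We study this curve through the *excess mass*

$$H(y)=\sum_i\Big(p_i-\frac{y^2}{2N}\Big)_+,\qquad y\ge0 .$$

**Claim 1.** *We have $\lambda_G=\min_{y\ge0}\{Gy^2/(2N)+H(y)\}$. Moreover, for $0\le z'<z$,*
$$0\le H(z')-H(z)\le\min\{1,\,2(z-z')/z\}.$$

*Proof.* For $t\ge0$ we have $\lambda_G\le Gt+\sum_i(p_i-t)_+$, with equality at $t=p_G$. For $0\le t'<t$ we have $0\le(p-t')_+-(p-t)_+\le p(1-t'/t)$. Summing over passwords gives $0\le H(z')-H(z)\le1-(z'/z)^2$. □

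**Standard Tools.** Besides Chernoff bounds and Doob's $L^2$ maximal inequality, we use the following facts.

- **(T1) McDiarmid's inequality.** Suppose a function of $N$ independent variables changes by at most $1$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $e^{-2t^2/N}$.
- **(T2) Bernstein's tail bound.** Consider independent centered variables bounded by $L$ in absolute value, with total variance at most $v$. Their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2Lt/3))$.
- **(T3) Negative association [10].** Multinomial counts satisfy $\mathbb E\prod_{i\le n}\phi_i(f_i)\le\prod_{i\le n}\mathbb E\phi_i(f_i)$ for nonnegative nondecreasing $\phi_i$.
- **(T4) Bernstein's derivative bounds [5, Chapter 11].** A trigonometric polynomial $Q$ of degree at most $B$ satisfies $\|Q^{(j)}\|_\infty\le B^j\|Q\|_\infty$. An entire function $\kappa$ of exponential type at most $B$ that is integrable on $\mathbb R$ satisfies $\|\kappa^{(j)}\|_1\le B^j\|\kappa\|_1$.

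## 3 New Bounds on the Guessing Curve

We intersect two pairs of bounds. The first comes from the empirical curve and is optimal when $\gamma=O(\ell)$. The second estimates a smoothed version of $H$ and handles the remaining case.

### 3.1 Bounds from the Empirical Curve

The proof of (1) allows every password to be oversampled by an amount of order $\log N$. It is enough to control the total oversampling above a threshold, which replaces $\log N$ by $\ell$. For $u,z\in(0,1]$ define

$$A_G(u)=G(\ell(u)+5)+\Lambda,\qquad \Delta_G(z)=\min_{z\le u\le1}\left\{3\sqrt{\frac{uA_G(u)}N}+\frac{2A_G(u)}N\right\}.$$

The function $\Delta_G$ is nondecreasing. The following theorem is proved in Appendix A.

**Theorem 1.** *With probability at least $1-\delta/2$, every $G\ge1$ satisfies $\hat\lambda_G\le\lambda_G+\Delta_G(\lambda_G)$ and $|\hat\lambda_G-\lambda_G|\le\Delta_G(\hat\lambda_G)$.*

### 3.2 Excess Counts Concentrate Uniformly

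For integers $k\ge0$ let

$$T_k=\sum_i(f_i-k)_+,\qquad \bar T_k=\sum_i\mathbb E\big(\mathrm{Poi}(Np_i)-k\big)_+,\qquad \zeta=4\sqrt{\Lambda/N}.$$

All our remaining estimators are linear combinations of the $T_k$. The next lemma controls every $T_k$ at once, so we can later optimize over estimators without a union bound.

**Lemma 1.** *With probability at least $1-\delta/2$ we have $\sup_k|T_k-\bar T_k|\le N\zeta$.*

*Proof.* Extend $D$ to an infinite iid sequence and draw $N'\sim\mathrm{Poi}(N)$ independently. The counts $X_i$ among the first $N'$ samples are independent $\mathrm{Poi}(Np_i)$ variables. For all $k$ we have $|T_k-\sum_i(X_i-k)_+|\le|N-N'|$, and $\mathbb E|N-N'|\le\sqrt N$.

Let $X'$ be an independent copy of $X$, and let $\epsilon_i$ be independent uniform signs. By Jensen's inequality and symmetry,

$$\mathbb E\sup_k\Big|\sum_i(X_i-k)_+-\bar T_k\Big|\le\mathbb E\sup_k\Big|\sum_i\epsilon_i\big[(X_i-k)_+-(X_i'-k)_+\big]\Big| .$$

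Condition on $X$ and $X'$. Only finitely many differences $d_i=X_i-X_i'$ are nonzero. The bracket equals $d_i\Pr[U_i>k]$, where $U_i$ is uniform on the interval between $X_i$ and $X_i'$. By Jensen's inequality again, the right side is at most $\mathbb E\sup_k|\sum_i\epsilon_id_i\mathbf 1\{U_i>k\}|$.

Given the $U_i$, these are partial sums taken in decreasing order of $U_i$. Doob's inequality bounds the expectation by $2(\mathbb E\sum_id_i^2)^{1/2}=2\sqrt{2N}$. Hence
$$\mathbb E\sup_k|T_k-\bar T_k|\le(1+2\sqrt2)\sqrt N\le3\sqrt{N\Lambda}.$$

Replacing one sample changes each $T_k$ by at most $1$. By (T1), the supremum exceeds $4\sqrt{N\Lambda}$ with probability at most $\delta^2\le\delta/2$. □

### 3.3 Smoothed Upper and Lower Bounds

A Poisson count with mean $x$ can be converted exactly into a sample of $|\sqrt{2x}+Z|$, where $Z$ is standard normal. We replace $Z$ by a narrower noise variable $V$, at the price of amplifying the error in Lemma 1. When $\lambda_G$ is small, $V$ must also have very light tails. Otherwise the many passwords below the threshold would swamp the few above it.

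For an integer $m\ge1$ and a scale $\rho>0$, let $V$ have density

$$\kappa(v)\propto\Big(\frac{\sin(v/\rho)}{v/\rho}\Big)^{2m+2},\qquad\text{and let}\qquad\tilde\kappa=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,\kappa^{(2j)} .$$

The properties we need are proved in Appendix A.

**Claim 2.** *The function $\tilde\kappa$ is even, $\|\tilde\kappa\|_1\le e^{8m^2/\rho^2}$, and the convolution of $\tilde\kappa$ with the standard normal density is $\kappa$. For every $r>0$,*
$$\Pr[|V|>r]\le(\rho/r)^{2m+1},\qquad 2\,\mathbb E(|V|-r)_+\le r(\rho/r)^{2m+1}.$$

Let $\chi_n$ be the Euclidean norm of the first $n$ terms of an iid standard normal sequence. Given $y\ge0$ and parameters $\pi=(m,\rho,r)$ with $r>0$, put $s=y+r$ and define

$$w(z)=\int\tilde\kappa(v)\mathbf 1\{|z+v|>s\}\,dv,\qquad g(k)=\mathbb E\,w(\chi_{2k+1}),\qquad h(f)=\sum_{k=0}^{f-1}g(k).$$

Our estimator and its error allowance are

$$\hat H_\pi(y)=\frac1N\sum_ih(f_i),\qquad \mathrm{err}_\pi(y)=\Big(\frac\rho r\Big)^{2m+1}\frac r{\max\{y,r\}}+\zeta e^{8m^2/\rho^2}.$$

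Since $h(0)=0$, the estimator depends only on the observed frequencies.

**Lemma 2.** *If the conclusion of Lemma 1 holds, then for all $y$ and $\pi$,*
$$H(y+2r)-\mathrm{err}_\pi(y)\le\hat H_\pi(y)\le H(y)+\mathrm{err}_\pi(y).$$

*Proof.* We compare both $\hat H_\pi(y)$ and $H$ with $S=\frac1N\sum_i\mathbb E\,h(\mathrm{Poi}(Np_i))$.

*Sampling error.* Put $c_0=g(0)$ and $c_k=g(k)-g(k-1)$ for $k\ge1$. Then $h(f)=\sum_kc_k(f-k)_+$. The sequence $\chi_{2k+1}$ increases with $k$, and $w'(z)=\tilde\kappa(s-z)-\tilde\kappa(s+z)$. Therefore
$$\sum_{k\ge1}|c_k|\le\int_0^\infty|w'(z)|\,dz\le\|\tilde\kappa\|_1 .$$
Since $T_0=\bar T_0=N$, we obtain
$$|\hat H_\pi(y)-S|=\frac1N\Big|\sum_{k\ge1}c_k(T_k-\bar T_k)\Big|\le\zeta e^{8m^2/\rho^2}.$$

*Smoothing error.* Let $X\sim\mathrm{Poi}(x)$ be independent of the normal sequence. Then $\chi^2_{2X+1}$ and $(\sqrt{2x}+Z)^2$ have the same law, since both have Laplace transform $(1+2t)^{-1/2}e^{-2xt/(1+2t)}$. As $w$ is even, Claim 2 gives

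$$\frac d{dx}\mathbb E\,h(X)=\mathbb E\,g(X)=\mathbb E\,w(\sqrt{2x}+Z)=\Pr\big[|\sqrt{2x}+V|>s\big].$$

The last event contains $\{\sqrt{2x}>s+|V|\}$ and is contained in $\{\sqrt{2x}>s-|V|\}$. Integrating over $x\in[0,Np_i]$ and summing over $i$ yields

$$\mathbb E\,H(s+|V|)\le S\le\mathbb E\,H\big((s-|V|)_+\big).$$

Consider the differences $H((s-|V|)_+)-H(y)$ and $H(y+2r)-H(s+|V|)$. Both are nonpositive when $|V|\le r$. Otherwise Claim 1 bounds both by $\min\{1,2(|V|-r)/y\}$, read as $1$ when $y=0$. By Claim 2, their expectations are at most the first term of $\mathrm{err}_\pi(y)$. □

We now substitute these estimates into Claim 1. Define

$$LB^{sm}_G=\inf_{y\ge0}\Big\{\frac{Gy^2}{2N}+\sup_\pi\big(\hat H_\pi(y)-\mathrm{err}_\pi(y)\big)_+\Big\},$$

$$UB^{sm}_G=\inf_{y\ge0,\ \pi}\Big\{\frac{G(y+2r)^2}{2N}+\hat H_\pi(y)+\mathrm{err}_\pi(y)\Big\}.$$

Our final bounds are

$$LB_G=\max\{LB_G^{sm},\ \hat\lambda_G-\Delta_G(\hat\lambda_G)\},\qquad UB_G=\min\{1,\ UB_G^{sm},\ \hat\lambda_G+\Delta_G(\hat\lambda_G)\}.$$

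Let $\mathtt{GOOD}$ be the event that the conclusions of Theorem 1 and Lemma 1 both hold.

**Theorem 2.** *For every $\mathcal P$ and $N$ we have $\Pr[\mathtt{GOOD}]\ge1-\delta$. On this event, $0\le LB_G\le\lambda_G\le UB_G\le1$ for all $G\ge1$.*

*Proof.* The probability follows from a union bound. Theorem 1 validates the empirical bounds. Lemma 2 and Claim 1 validate the smoothed bounds. □

## 4 Theoretical Analysis of the Gap

We first bound $UB_G-LB_G$. We then show that no method achieves the same gap with fewer samples, up to a constant factor.

### 4.1 The Bounds Are Close

Intuitively, the relevant threshold $y$ is at most about $\sqrt{uN/G}$, and we can afford to blur it by an $\alpha$ fraction of that value. Taking $m\approx\ell/2$ then makes the smoothing error smaller than $\alpha u$. The sampling error is amplified by $\exp(O(G\ell^2/(\alpha^2uN)))$, which is affordable while the exponent is a small fraction of $\gamma$.

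**Theorem 3.** *On the event $\mathtt{GOOD}$, the following holds for all $G\ge1$, $u\in[\lambda_G,1]$ and $\alpha\in(0,1]$:*
$$N\ge\frac{10^6K_G(u)}{\alpha^2u}\quad\Longrightarrow\quad UB_G-LB_G\le\alpha u .$$

*Proof.* *Case 1: $\gamma<4\ell$.* Here $K_G(u)\ge G\ell/5+\Lambda\ge A_G(u)/30$, so $A_G(u)/N\le3\cdot10^{-5}\alpha^2u$. It follows that $\Delta_G(\lambda_G)\le u$, and Theorem 1 gives $\hat\lambda_G\le\min\{2u,1\}$. Since $A_G$ is decreasing,
$$UB_G-LB_G\le2\Delta_G(\hat\lambda_G)\le6\sqrt{2uA_G(u)/N}+4A_G(u)/N\le\alpha u .$$

*Case 2: $\gamma\ge4\ell$.* Here $\Lambda=Ge^{-\gamma}$, $1/u\le e^{\gamma/4}$, and
$$\alpha^2uN\ge8\cdot10^5\,G\ell^2/\gamma.\tag{3}$$

Let $Y=\sqrt{uN/G}$. Choose $y$ at which the expression defining $LB_G^{sm}$ is within $\alpha u/8$ of its infimum. Since $LB_G^{sm}\le u$, we have $Gy^2/(2N)\le2u$, so $y\le2Y$. Define $\pi$ by

$$m=\lceil\ell/2\rceil,\qquad\rho=\frac{\alpha Y}{32e},\qquad r\max\{y,r\}=\frac{\alpha Y^2}{16}.$$

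Then $m\le\ell$ and $r\ge\alpha Y/32=e\rho$. Using this $y$ and $\pi$ in both smoothed bounds gives

$$UB_G^{sm}-LB_G^{sm}\le\frac{\alpha u}8+\frac{2Gr(y+r)}N+2\,\mathrm{err}_\pi(y).$$

The middle term is at most $4Gr\max\{y,r\}/N=\alpha u/4$. The first term of $\mathrm{err}_\pi(y)$ equals

$$\Big(\frac\rho r\Big)^{2m-1}\frac{16\rho^2}{\alpha Y^2}\le\frac\alpha{64}e^{-2m-1}\le\frac{\alpha u}{64}.$$

For the second term, (3) gives $8m^2/\rho^2\le8192e^2G\ell^2/(\alpha^2uN)\le\gamma/12$. Applying (3) once more,

$$\frac{\zeta e^{8m^2/\rho^2}}{\alpha u}\le4e^{\gamma/12}\sqrt{\frac{\Lambda}{u\cdot\alpha^2uN}}\le4\sqrt{\frac{\gamma e^{-7\gamma/12}}{8\cdot10^5}}\le\frac1{200}.$$

The gap is therefore at most $(\frac18+\frac14+\frac1{32}+\frac1{100})\alpha u<\alpha u$. □

**Corollary 4.** *On the event $\mathtt{GOOD}$, for all $G\ge1$ and $u\in[\lambda_G,1]$,*
$$UB_G-LB_G\le10^3\sqrt{\frac{uK_G(u)}N}+\frac{10^6K_G(u)}N.\tag{4}$$
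*If $N\ge4$ and $\delta=N^{-2}$, then on the same event (2) holds for all $G\ge1$ and $\alpha\in(0,1]$, with a universal constant.*

*Proof.* Let $v=10^6K_G(u)/N$. If $v\le u$, apply Theorem 3 with $\alpha=\sqrt{v/u}$. If $u<v\le1$, apply it at level $v$ with $\alpha=1$, which is allowed because $K_G$ is decreasing. If $v>1$, then (4) is trivial.

For (2), put $u_*=\min\{1,G/(N\Lambda)\}$, $\ell_*=\ell(u_*)$ and $W=G\ell_*^2/\ln N$. We have $\ell_*+\gamma\ge\ln N$. We also have $\sqrt G\,\ell_*\ge\ell_*+\frac12\ln G\ge\frac12\ln N$, so $\Lambda\le8W$. Hence $K_G(u_*)\le9W$, and also $u_*\le W/N$. Taking $u=\max\{\lambda_G,u_*\}$ in (4) bounds the gap by
$$O\big(\sqrt{\lambda_GW/N}+W/N\big)\le\alpha\lambda_G+O\big(W/(\alpha N)\big).$$
Finally, $\ell_*=O(\ln(e+N\ln N/G))$. □

### 4.2 Fewer Samples Do Not Suffice

Fix $G\ge1$, $u\in(0,1/2]$ and $\alpha\in(0,10^{-3}]$. Call a possibly randomized test on $N$ samples *reliable* if it answers "low" whenever $\lambda_G\le u$ and "high" whenever $\lambda_G\ge(1+\alpha)u$, in each case with probability at least $1-\delta$.

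By Theorems 2 and 3, answering "low" exactly when $UB_G<(1+\alpha)u$ is reliable once $N\ge4\cdot10^6K_G(u)/(\alpha^2u)$. We now prove the converse. For bounded $\gamma$ it follows from a second moment computation, given in Appendix A.

**Lemma 3.** *Every reliable test satisfies*
$$N\ge\frac{\Lambda}{4\alpha^2u}\qquad\text{and}\qquad N\ge\frac G{2\alpha^2u}\ln\Big(1+\frac\Lambda{4Gu}\Big).$$

For large $\gamma$ we build two random password distributions that have many matching moments but different excess mass above a threshold $\tau$. Only about a $u$ fraction of the mass may lie above $\tau$. The much larger mass below $\tau$ can be used to hide the difference. Lemma 4 quantifies this: an imbalance of $8^{m-1}$ lets $\tau$, and hence the sample size, grow by a factor $m^2$.

**Lemma 4.** *Let $1\le m\le d$ be integers, $0<a\le1/4$ and $\beta>0$. Put*
$$\tau=\Big(\frac{\beta m}{160\,da}\Big)^2,\qquad J=\{x\ge0:|\sqrt x-\sqrt\tau|\le\beta\},\qquad\omega(x)=\begin{cases}8^{1-m}(x+\tau),&x\le\tau,\\ x+\tau,&x>\tau.\end{cases}$$
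*There is a finite signed measure $\sigma$ on $J$ such that*
$$\int x^j\,d\sigma=0\quad(0\le j\le d),\qquad\int\omega\,d|\sigma|\le1,\qquad\int(x-\tau)_+\,d\sigma\ge\frac a9 .$$

*Proof.* Suppose that a polynomial $\phi$ of degree at most $d$ satisfies $|\phi(x)-(x-\tau)_+|\le\frac a9\omega(x)$ on $J$. We derive a contradiction. Write $x'=x+a(x+\tau)$ and
$$\psi(x)=\frac{\phi(x')-\phi(x)}{x'-x}.$$
This is a polynomial of degree less than $d$.

Let $x\ge0$ satisfy $|\sqrt x-\sqrt\tau|\le\beta/2$. Since $a\sqrt\tau\le\beta/160$, we have $\sqrt{x'}\le(1+a)(\sqrt\tau+\beta/2)\le\sqrt\tau+\beta$. Thus $x'\in J$.

The corresponding difference quotient of $(\cdot-\tau)_+$ lies in $[0,1]$. It equals $1$ at $x=\tau$ and vanishes when $x'\le\tau$. Because $x'+\tau=(1+a)(x+\tau)$, the value $\psi(x)$ differs from this quotient by at most $(2+a)/9\le1/4$. When $x'\le\tau$, it differs by at most $8^{1-m}/4$. Note that $x'\le\tau$ whenever $x\le(1-a)^2\tau$.

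Now consider
$$Q(\theta)=\psi\Big(\big(\sqrt\tau-\tfrac\beta2\sin\theta\big)^2\Big).$$
This is a trigonometric polynomial of degree at most $2d$, with $\|Q\|_\infty\le5/4$ and $Q(0)\ge3/4$. Let $\theta_0=m/(40d)=4a\sqrt\tau/\beta$. For $\theta\in[\theta_0,2\theta_0]$ we have $a\sqrt\tau\le\frac\beta2\sin\theta\le4a\sqrt\tau\le\sqrt\tau$, and so $|Q(\theta)|\le8^{1-m}/4$.

Interpolate $Q$ by an algebraic polynomial at the $m$ nodes $\theta_0(1+j/m)$, $0\le j<m$. The absolute values of the Lagrange coefficients at $0$ sum to at most
$$\sum_{j=0}^{m-1}\frac{(2m-1)!}{m!\,j!\,(m-1-j)!}=\binom{2m-1}m2^{m-1}\le8^{m-1}.$$
By (T4), the interpolation remainder at $0$ is at most
$$\frac54\cdot\frac{(2d)^m(2\theta_0)^m}{m!}\le\frac54\Big(\frac e{10}\Big)^m<0.35.$$
Thus $Q(0)<0.6$, a contradiction.

Finally, regard $J\cap[0,\tau]$ and $J\cap[\tau,\infty)$ as disjoint compact sets carrying the continuous weights $8^{1-m}(x+\tau)$ and $x+\tau$. In the norm $\sup|\cdot|/\text{weight}$, the function $(x-\tau)_+$ has distance at least $a/9$ from the polynomials of degree at most $d$. The Hahn–Banach and Riesz theorems give the required measure on the disjoint union. Merging the two copies of $\tau$ does not increase its weighted total variation. □

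Matching moments make Poisson mixtures close. We use the following form of this known fact (compare [9, 17]), proved in Appendix A.

**Claim 3.** *Let $\beta=\sqrt d/11$. If probability measures $\mu_0,\mu_1$ on $J$ have the same first $d$ moments, then the mixtures $\int\mathrm{Poi}(x)\,d\mu_b(x)$, $b\in\{0,1\}$, are within total variation distance $e^{-d}$.*

**Lemma 5.** *There are universal constants $\gamma_0\ge1$ and $c>0$ such that, if $\gamma\ge\gamma_0$, every reliable test satisfies $N\ge cG\ell^2/((\ell+\gamma)\alpha^2u)$.*

*Proof.* Note that $G=\Lambda e^\gamma\ge2$. Apply Lemma 4 with
$$m=1+\lfloor\log_8(1/u)\rfloor,\qquad d=\lceil\ell+\gamma\rceil+1,\qquad\beta=\sqrt d/11,\qquad a=180\alpha .$$
Then $8^{1-m}\ge u$ and $\ell/4\le m\le\ell\le d\le2(\ell+\gamma)$. Also $\alpha^2\tau=c_1\beta^2m^2/d^2$, where $c_1=28800^{-2}$.

*The construction.* Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\frac{G\tau}2\sigma$. They have equal moments of orders $0,\dots,d$, and

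$$\int_{x>\tau}(x+\tau)\,d(\nu_0+\nu_1)\le\frac{G\tau}2,\qquad\int(x+\tau)\,d\nu_b\le\frac{G\tau}{4u}.\tag{5}$$

Let $M=\lceil\nu_0(J)\rceil\le G/(2u)$. Define probability measures $\mu_b$ by adding mass $M-\nu_b(J)<1$ at $\tau$ to $\nu_b$ and dividing by $M$. Under hypothesis $b$, draw $x_1,\dots,x_M$ iid from $\mu_b$. The mean of $\sum_ix_i$ does not depend on $b$, and it is at most $G\tau/(4u)+\tau\le G\tau/(2u)$.

Let $y_b=\int(x-\tau)_+\,d\nu_b$ and $\Gamma=G\tau+(y_0+y_1)/2$. We have $y_1-y_0\ge10\alpha G\tau$ and $G\tau\le\Gamma\le\frac54G\tau$. Hence

$$G\tau+y_0\le(1-4\alpha)\Gamma,\qquad G\tau+y_1\ge(1+4\alpha)\Gamma.\tag{6}$$

Put $n=\Gamma/u$. Create $M$ passwords with weights $x_i$ and $G$ passwords with weight $\tau$. Add finitely many passwords with fixed weights at most $\tau$, the same under both hypotheses, so that the expected total weight is $n$. This is possible because $G\tau+G\tau/(2u)\le n$. Let $\mathcal P$ be proportional to the weights.

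*The hypotheses are separated.* Call the weights *typical* if

1. at most $G$ of the $x_i$ exceed $\tau$;
2. $|\sum_i(x_i-\tau)_+-y_b|\le\alpha G\tau$;
3. $|\sum_i(x_i-\mathbb Ex_i)|\le\alpha G\tau/u$.

For typical weights, the $G$ largest sum to $G\tau+\sum_i(x_i-\tau)_+$, and the total weight is within $\alpha n$ of $n$. By (6),
$$\lambda_G\le\frac{1-3\alpha}{1-\alpha}u\le u\quad\text{if }b=0,\qquad\lambda_G\ge\frac{1+3\alpha}{1+\alpha}u\ge(1+\alpha)u\quad\text{if }b=1 .$$

Let $\Xi=\alpha^2G\tau/(3\beta^2)=c_1Gm^2/(3d^2)$. For a large enough universal $\gamma_0$,
$$\Xi\ge\frac{c_1\Lambda e^\gamma}{192(1+\gamma)^2}\ge2\Lambda .$$

By (5), the expected number of $x_i$ above $\tau$ is at most $G/4$. So condition 1 fails with probability at most $(e/4)^G\le e^{-\Xi}$.

On $J$ we have $(x-\tau)^2\le2\beta^2(x+\tau)$ and $|x-\tau|\le\beta(2\sqrt\tau+\beta)\le\beta^2/(2\alpha)$. By (5), the sums in conditions 2 and 3 have variances at most $\beta^2G\tau$ and $\beta^2G\tau/u$. Their centered terms are bounded by $\beta^2/\alpha$. By (T2), each of these conditions fails with probability at most $2e^{-\Xi}$.

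*The hypotheses cannot be distinguished.* Suppose that a reliable test uses $N\le n/4$ samples. Give each password an independent Poisson count with mean equal to its weight. List the occurrences in random order and run the test on the first $N$, answering arbitrarily if there are fewer. Given the weights, and given that there are at least $N$ occurrences, the input has law $\mathcal P^N$.

For typical weights the total weight is at least $n/2$. So there are fewer than $N$ occurrences with probability at most $e^{-n/16}\le e^{-G\tau/16}\le e^{-\Xi}$. Under either hypothesis, this procedure therefore misidentifies $b$ with probability at most $\delta+6e^{-\Xi}\le2\delta$.

On the other hand, Claim 3 lets us couple the count vectors under the two hypotheses so that they agree with probability at least
$$(1-e^{-d})^M\ge\exp(-2Me^{-d})\ge\exp(-\Lambda/e^2)\ge\delta^{1/3}>4\delta .$$
The two error probabilities sum to at least this quantity, which is a contradiction. Hence
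$$N>\frac n4\ge\frac{G\tau}{4u}=\frac{c_1Gm^2}{484\,d\,\alpha^2u}.$$
The lemma follows from $m\ge\ell/4$ and $d\le2(\ell+\gamma)$. □

**Theorem 5.** *There is a universal $c>0$ such that, for all $G\ge1$, $u\in(0,1/2]$, $\alpha\in(0,10^{-3}]$ and $\delta\in(0,1/10]$, every reliable test satisfies*
$$N\ge\frac{cK_G(u)}{\alpha^2u}.$$
*Consequently, the smallest sample size of a reliable test is $\Theta(K_G(u)/(\alpha^2u))$.*

*Proof.* Lemma 3 accounts for the term $\Lambda$ in $K_G(u)$. If $\gamma\ge\gamma_0$, Lemma 5 accounts for the other term. Otherwise $\Lambda/(4G)\ge c_0:=e^{-\gamma_0}/4$. By concavity, $\ln(1+c_0/u)\ge c_0\ln(1+1/u)\ge c_0\ell/2$. Lemma 3 then gives $N\ge c_0G\ell/(4\alpha^2u)$, and $\ell\ge\ell^2/(\ell+\gamma)$. The matching test was described at the start of this subsection. □

**Discussion.** Fix $\delta$. Taking $u=1$ in (4) bounds the additive gap by
$$O\left(\min\left\{1,\sqrt{\frac G{N\ln(eG)}}\right\}\right)$$
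for all $N$ and $G$. Valid bounds with a sufficiently small gap $w$ yield a reliable test with $u=1/2$ and $\alpha=3w$. Theorem 5 therefore shows that this rate is optimal.

The relative guarantee goes further. Consider an attacker with $G=N$ guesses, and fix a small $\alpha$. The empirical curve equals $1$, so (1) gives no information. The estimate derived from [16] guarantees relative error $\alpha$ once $\lambda_N$ is at least of order $(\ln N)^{-1/3}$. Even the optimal additive rate requires order $(\ln N)^{-1/2}$. Theorems 3 and 5 show that the smallest level that can be resolved is
$$u=\Theta\left(\frac{(\ln\ln N)^2}{\ln N}\right).$$

## 5 Conclusion

We determined the sample size needed for close confidence bounds on a guessing curve, jointly in the budget, the attacker's success probability, the accuracy and the confidence. A single pair of bounds attains it along the whole curve.

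Optimality here is in the worst case over distributions at a given level, and particular distributions may be easier. We did not optimize the constants, analyze the cost of evaluating the smoothed bounds, or run experiments. On existing datasets the bounds of [1, 4] may be numerically tighter. They can be intersected with ours at the cost of adding the failure probabilities.

## A Missing Proofs

**Reminder of Theorem 1.** *With probability at least $1-\delta/2$, every $G\ge1$ satisfies $\hat\lambda_G\le\lambda_G+\Delta_G(\lambda_G)$ and $|\hat\lambda_G-\lambda_G|\le\Delta_G(\hat\lambda_G)$.*

*Proof of Theorem 1.* Fix $G$, and let $u$ attain the minimum in $\Delta_G(\lambda_G)$. Put $A=A_G(u)$, $L=\Lambda+3G$, $x_i=Np_i$ and $\bar x=Nu/G\ge x_G$. Define
$$\theta=\min\{1,\sqrt{A/(2Nu)}\},\qquad v=\theta^2\bar x+2+\ln(1/u),\qquad Z_i=\theta(f_i-x_i).$$
Then $\mathbb EZ_i=0$ and $\mathbb Ee^{Z_i}\le e^{\theta^2x_i}$.

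Apply $F_G\le Gt+\sum_i(f_i-t)_+$ with $t=x_G+v/\theta$. Since $(f_i-t)_+\le(x_i-x_G)_++(Z_i-v)_+/\theta$, we get
$$\theta(F_G-N\lambda_G)\le Gv+\sum_i(Z_i-v)_+ .$$

For $i\le G$ we have $\mathbb Ee^{(Z_i-v)_+}\le2e^{\theta^2x_i}$. For $i>G$ we use $e^{(z-v)_+}\le1+2e^{-v}(e^z-1-z)$, which holds for all real $z$ because $v\ge2$. Together with convexity and $x_i\le\bar x$, it gives
$$\mathbb Ee^{(Z_i-v)_+}\le1+2e^{-v}(e^{\theta^2x_i}-1)\le1+2e^{-v}\frac{x_i}{\bar x}e^{\theta^2\bar x}=1+2e^{-2}Gp_i .$$

By (T3), monotone convergence and $\ln2+2e^{-2}<1$, we have $\mathbb E\exp(\sum_i(Z_i-v)_+)\le\exp(G+\theta^2Nu)$. Markov's inequality shows that, except with probability $e^{-L}$,
$$F_G-N\lambda_G\le\frac{Gv+G+\theta^2Nu+L}\theta=2\theta Nu+\frac A\theta\le3\sqrt{NuA}+2A .$$
This is the first inequality. Since $\Delta_G$ is nonnegative and nondecreasing, it also gives $\hat\lambda_G-\lambda_G\le\Delta_G(\hat\lambda_G)$.

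In the other direction, $F_G\ge f_1+\dots+f_G\sim\mathrm{Bin}(N,\lambda_G)$. By the Chernoff bound, $\lambda_G\le\hat\lambda_G+\sqrt{2\lambda_GL/N}$ except with probability $e^{-L}$. This implies
$$\lambda_G\le\hat\lambda_G+\sqrt{2\hat\lambda_GL/N}+2L/N\le\hat\lambda_G+\Delta_G(\hat\lambda_G),$$
because $A_G\ge L$ on $(0,1]$. The total failure probability is at most $2\delta\sum_{G\ge1}e^{-3G}<\delta/2$. □

**Reminder of Claim 2.** *The function $\tilde\kappa$ is even, $\|\tilde\kappa\|_1\le e^{8m^2/\rho^2}$, and its convolution with the standard normal density is $\kappa$. Also $\Pr[|V|>r]\le(\rho/r)^{2m+1}$ and $2\mathbb E(|V|-r)_+\le r(\rho/r)^{2m+1}$.*

*Proof of Claim 2.* Put $n=2m+2\ge4$. The density $\kappa$ is even and entire of exponential type $n/\rho\le4m/\rho$. By (T4), the series for $\tilde\kappa$ converges in $L^1$ to an even function of norm at most $e^{8m^2/\rho^2}$. Its Fourier transform is $e^{\xi^2/2}\hat\kappa(\xi)$, which proves the convolution identity.

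For $|z|\le n^{-1/2}$ we have $(\sin z/z)^n\ge1-nz^2/6\ge5/6$. Thus $\int(\sin z/z)^n\,dz\ge5/(3\sqrt n)$. The density of $|V|/\rho$ at $z$ is therefore at most $\frac65\sqrt n\,z^{-n}\le(n-1)z^{-n}$. One integration gives the tail bound. A second gives $\mathbb E(|V|-r)_+\le r(\rho/r)^{2m+1}/(2m)$. □

**Reminder of Lemma 3.** *Every reliable test satisfies $N\ge\frac{\Lambda}{4\alpha^2u}$ and $N\ge\frac G{2\alpha^2u}\ln(1+\frac\Lambda{4Gu})$.*

*Proof of Lemma 3.* Let $t=u/G$ and $k=\lfloor1/u\rfloor\ge\max\{2,1/(2u)\}$. Let $\mathcal Q=(q_i)$ have $G$ groups of $k$ passwords, each with probability $t$. Split any remaining mass among passwords of probability at most $t$. Then $\lambda_G(\mathcal Q)=u$.

Let $R$ be the likelihood ratio, with respect to $\mathcal Q^N$, of a mixture of laws $\mathcal P^N$ with $\lambda_G(\mathcal P)\ge(1+\alpha)u$. Cauchy–Schwarz, applied to the event that a reliable test answers "high", gives
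$$\mathbb E_{\mathcal Q^N}R^2\ge(1-\delta)^2/\delta\ge e^{\Lambda/2}.$$

For the first bound, multiply $G$ of the probabilities $t$ by $1+\alpha$, and multiply all other probabilities by $1-\alpha u/(1-u)$. Then $\mathbb ER^2=(1+\alpha^2u/(1-u))^N\le e^{2N\alpha^2u}$.

For the second bound, choose one password uniformly and independently in each group. Multiply its probability by $1+\alpha$, and multiply the others in its group by $1-\alpha/(k-1)$. For two independent such choices $p,p'$,
$$\mathbb ER^2=\mathbb E_{p,p'}\Big(1+\sum_i\frac{(p_i-q_i)(p_i'-q_i)}{q_i}\Big)^N .$$
The expression in parentheses equals $\sum_ip_ip_i'/q_i\ge0$. A group contributes $t\alpha^2k/(k-1)\le2t\alpha^2$ to the displayed sum if the two choices agree there, and a negative amount otherwise. Therefore
$$\mathbb ER^2\le\Big(1+\frac{e^{2Nt\alpha^2}-1}k\Big)^G\le\exp\big(2Gu(e^{2Nt\alpha^2}-1)\big).$$
Comparing each estimate with $e^{\Lambda/2}$ proves the lemma. □

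**Reminder of Claim 3.** *If $\beta=\sqrt d/11$ and probability measures $\mu_0,\mu_1$ on $J$ have the same first $d$ moments, then their Poisson mixtures are within total variation distance $e^{-d}$.*

*Proof of Claim 3.* Let $x_0=\tau+\beta^2$. For $x\in J$ we have $|x-x_0|\le2\beta\sqrt\tau+\beta^2\le\beta\sqrt{5x_0}$. Write $P_x(k)=e^{-x}x^k/k!$. Direct summation gives
$$\sum_k\frac{P_x(k)P_z(k)}{P_{x_0}(k)}=\exp\Big(\frac{(x-x_0)(z-x_0)}{x_0}\Big).$$
Let $\eta$ be the total variation distance and let $\mu=\mu_1-\mu_0$. By Cauchy–Schwarz and this identity,
$$4\eta^2\le\sum_k\frac{\big(\int P_x(k)\,d\mu(x)\big)^2}{P_{x_0}(k)}=\sum_{j>d}\frac{\big(\int(x-x_0)^j\,d\mu\big)^2}{j!\,x_0^j}\le4\sum_{j>d}\Big(\frac{5e\beta^2}j\Big)^j.$$
For $j>d$ we have $5e\beta^2/j\le5e/121<e^{-2}$. The right side is therefore at most $4e^{-2d}$. □
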